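# An Exact Bottleneck Theorem for Scalar Linear Coding on Acyclic Networks with Unrestricted Field Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path gain formulation of scalar linear network coding has one family of quadratic compatibility conditions for each edge. We show that almost all of these families are irrelevant to solvability. Every directed acyclic network with at most $k$ unit-rate sources and $k$ unit-rate sinks has a set $B$ of at most $h(k)$ edges such that dropping the conditions outside $B$ does not change solvability over any algebraically closed field. Equivalently, all edges outside $B$ can be given unlimited capacity without enlarging the set of achievable transfer matrices. The bound does not depend on the size of the network, and one set $B$ serves all demands and all characteristics. Hence, whenever a problem has no scalar linear solution over finite fields of a given characteristic, a bounded set of bottleneck edges certifies this. The function $h$ is computable but very large. The result does not address a prescribed finite field or networks with cycles.

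**Index Terms:** Algebraic network coding, edge cuts, multiple unicast, path gains, scalar linear network coding.

## I. Introduction

When a multicast problem has no solution, a small cut explains why [1], [2], [3]. The problem stays unsolvable even if every edge outside the cut receives unlimited capacity. General demands are harder. Scalar linear solvability is NP-hard [4], can depend on the characteristic, and can express any system of integer polynomial equations [5].

Subramanian and Thangaraj [6] wrote the general problem in terms of source-to-sink path gains. The demands become linear *no-interference conditions*, and each edge contributes quadratic *edge compatibility conditions*. They noticed that some edges contribute nothing new. They also found that the equations simplify greatly on a large network with few sources and sinks. This raises the question of how many edges really matter.

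In this work, we prove that the number is bounded in terms of the number of sources and sinks alone. The network is assumed to be acyclic, and solvability is taken over algebraically closed fields, as in [3]. Thus the characteristic may be prescribed, but the field size may not. The redundancy is not an implication between equations: a solution of the relaxed system usually violates the dropped conditions. We construct a different solution that satisfies all of them and has exactly the same transfer matrix.

Exact descriptions by bottleneck edges are known for some special demands. Two unit-rate unicast sessions are handled in [7], [8], [9], where a single edge certifies unsolvability. Two unit-rate multicast sessions are treated in [10]. Kamath *et al.* [11] studied the generalized network sharing bound, showed that it is not tight, and noted the lack of a characterization even for two unicasts of rates $(1,2)$. Iwama *et al.* [12] gave a polynomial-time algorithm when both the number of pairs and the finite field are fixed. For multicast, the number of encoding nodes can be bounded independently of the network size [13]. Replacing parts of a network by simpler ones was proposed in [14].

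The closest result in form is the cut-covering lemma of Kratsch and Wahlström [15], sharpened for acyclic graphs in [16]. It says that all but boundedly many nodes can be bypassed without changing any minimum cut between terminals. We borrow their bypass operation and their plan of bounding the number of nodes that cannot be bypassed. The use of disjoint paths joined by many cross paths is familiar from graph minor theory [17].

Cut values determine only the largest ranks of submatrices of the transfer matrix, and these do not determine solvability. The theorem proved here preserves the entire set of transfer matrices, including the nongeneric ones at which interference cancels. To our knowledge, it is the first exact characterization of scalar linear solvability by boundedly many edges that covers arbitrary demands. The corresponding statement for routing is false already for two unicasts.

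Section II fixes notation. Section III states the theorem and its consequences, and Section IV gives examples. The proof is in Section V, and Section VI concludes.

## II. The Network Coding Problem

### A. Notation

The network is a directed acyclic multigraph $G=(V,E)$ with unit-capacity edges. It has at most $k$ sources and at most $k$ sinks. Each source produces one symbol on a virtual incoming edge, and each sink delivers one symbol on a virtual outgoing edge. Higher rates are modeled by several sources or sinks, which count toward $k$.

The demands form a matrix $D$, where $D_{st}=1$ if sink $t$ wants source $s$ and $D_{st}=0$ otherwise. Our results allow any matrix $D$, so sinks may also demand linear functions.

### B. Flow graphs and edge-to-edge gains

A *flow graph* $H$ is a directed acyclic graph with a set $S$ of *inputs*, which have no incoming arcs, and a disjoint set $T$ of *outputs*, which have no outgoing arcs. The other nodes are *inner*.

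The flow graph of $G$ has one node for each edge of $G$, and an arc $e'e$ whenever $\mathrm{head}(e')=\mathrm{tail}(e)$. Its inputs and outputs are the virtual edges.

We write $x\preceq y$ if there is a path, possibly of length zero, from $x$ to $y$. For a set $X$, the notation $x\preceq X$ means that $x\preceq y$ for some $y\in X$, and $X\preceq x$ is defined likewise. A set $U$ is a *down-set* if $x\preceq U$ implies $x\in U$. The largest number of node-disjoint paths from $X$ to $Y$ is denoted $\kappa(X,Y)$. By Menger's theorem, it is also the least size of a *separator*, a node set meeting all such paths.

An *assignment* $\alpha$ over a field $\mathbb F$ gives a gain to each arc, and the gain of a path is the product of its arc gains. Let $f_x\in\mathbb F^S$ list the total gains from the inputs to $x$. Let $g_x\in\mathbb F^T$ list the total gains from $x$ to the outputs. Thus

$$f_x=\sum_{u\to x}\alpha_{ux}f_u\quad(x\notin S),\qquad g_x=\sum_{x\to w}\alpha_{xw}g_w\quad(x\notin T).$$

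The *transfer matrix* $M(\alpha)\in\mathbb F^S\otimes\mathbb F^T$ has columns $f_t$, $t\in T$. Let $\mathcal M_{\mathbb F}(H)$ be the set of all transfer matrices.

The problem is scalar-linearly solvable over $\mathbb F$ when $D\in\mathcal M_{\mathbb F}(H)$ [3]. For integer $D$ and a prime $p$, it is *solvable in characteristic $p$* if it is solvable over some finite field of that characteristic. This is the same as solvability over $\overline{\mathbb F}_p$.

## III. Algebraic Formulation Using Few Edges

### A. Dropping edge compatibility conditions

Following [6], assign a variable $a(P)$ to every input-to-output path $P$. The no-interference conditions are

$$\sum_{P\text{ from }s\text{ to }t}a(P)=D_{st}.\tag{1}$$

The compatibility conditions at an edge $e$ are

$$a(PQ)\,a(P'Q')=a(PQ')\,a(P'Q),\tag{2}$$

for all paths $P,P'$ from inputs to $e$ and all paths $Q,Q'$ from $e$ to outputs. For $B\subseteq E$, let $\Sigma(B)$ consist of (1), together with (2) for $e\in B$ only.

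For a set $B$ of inner nodes of a flow graph $H$, define the flow graph $H[B]$ on $S\cup B\cup T$. It has an arc $uw$, $u\ne w$, whenever $H$ has a path from $u$ to $w$ with no interior node in $B$. We call such a path a *segment*. Adding the gains of segments with the same ends shows that

$$\mathcal M_{\mathbb F}(H)\subseteq\mathcal M_{\mathbb F}(H[B]).\tag{3}$$

Also, $H[B][B']=H[B']$ for $B'\subseteq B$.

**Lemma 1.** Let $H$ be the flow graph of $G$, and let $B\subseteq E$. Over any field $\mathbb F$, the following are equivalent.

1. $\Sigma(B)$ has a solution.
2. $D\in\mathcal M_{\mathbb F}(H[B])$.
3. The problem is scalar-linearly solvable when every edge outside $B$ may carry arbitrarily many symbols.

*Proof:* An edge of unlimited capacity may as well forward everything available at its tail. The symbols available to an edge of $B$, or to a sink, are then those of its in-neighbors in $H[B]$. So 2) and 3) are equivalent.

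Assume 2). Choose one segment for each arc of $H[B]$ and give it the gain of that arc. Give all other segments gain zero. Let $a(P)$ be the product of the gains of the segments of $P$. This solves $\Sigma(B)$.

Assume 1). We argue as in [6]. For a path $Q$ from a node $e$ to an output, let $\varphi(Q)\in\mathbb F^S$ have $s$-th entry $\sum_P a(PQ)$, where $P$ runs from $s$ to $e$. Define vectors $f_e$ as follows.

- For $e\in B$, (2) shows that all $\varphi(Q)$ starting at $e$ are multiples of one of them. Call it $f_e$, with $f_e=0$ if there is no such $Q$.
- For an input $e$, all these vectors are multiples of the unit vector $f_e$.
- For an output $e$, the only such vector is the corresponding column $f_e$ of $D$.

For $e\in B\cup T$, we have $\varphi(Q)=\sum_{P'}\varphi(P'Q)$, summed over the segments $P'$ ending at $e$. So $f_e$ is a linear combination of the vectors at its in-neighbors in $H[B]$. This gives 2). ∎

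### B. The bottleneck theorem

We call a function *elementary* if it is computable and bounded by a tower of exponentials of fixed height.

**Theorem 2.** There is an elementary function $h$ with the following property. Every flow graph $H$ with $|S|,|T|\le k$ has a set $B$ of at most $h(k)$ inner nodes such that

$$\mathcal M_{\mathbb F}(H[B])=\mathcal M_{\mathbb F}(H)$$

for every algebraically closed field $\mathbb F$.

By Lemma 1, $\Sigma(B)$ is therefore solvable over such a field exactly when the full path gain system is. The proof is given in Section V.

### C. Consequences for solvability

**Corollary 3.** Consider acyclic networks with at most $k$ sources and $k$ sinks, where each sink demands one source.

1. A problem is unsolvable in characteristic $p$ if and only if it has a set of at most $h(k)$ edges such that it remains unsolvable in characteristic $p$ when all other edges have unlimited capacity. The same holds for scalar linear unsolvability over all finite fields.
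2. For each $k$, $D$ and $p$, there is a finite, computable list of flow graphs such that a problem is unsolvable in characteristic $p$ if and only if some $H[B]$ is on the list.
3. For fixed $k$, the set of characteristics in which a problem is solvable can be computed in deterministic polynomial time. Only finitely many such sets occur.

*Proof:* Part 1) follows from Theorem 2, Lemma 1 and (3).

There are finitely many flow graphs with at most $h(k)$ inner nodes. For each of them and each $D$, quantifier elimination for algebraically closed fields computes the finite or cofinite set of characteristics in which $D$ is attained. This gives 2).

For 3), intersect these sets over all $H[B]$ with $|B|\le h(k)$. There are polynomially many choices of $B$, and each $H[B]$ is found by reachability tests. ∎

Theorem 2 also applies to vector linear codes of a fixed length $L$, again with unrestricted field size. Replacing each edge, including the virtual ones, by $L$ parallel copies gives the bound $h(kL)$.

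## IV. Illustrative Examples

### A. Two unicasts

Let $D$ be the $2\times2$ identity matrix. Suppose that $H[\{e\}]$ has the arcs $s_1e$, $s_2e$, $et_1$, $et_2$, $s_1t_2$, with gains $x_1,x_2,y_1,y_2,z$. Then

$$M=\begin{pmatrix}x_1y_1&x_1y_2+z\\ x_2y_1&x_2y_2\end{pmatrix}.$$

A nonzero diagonal forces $x_2y_1\ne0$, so the problem is unsolvable. This is the single-edge obstruction of [7], [8], [9].

Bypassing $e$ changes none of the values $\kappa(S',T')$ with $S'\subseteq S$ and $T'\subseteq T$, yet it makes every matrix attainable. So preserving cut values is not enough for Theorem 2.

### B. Routing has no bounded bottleneck

Draw two parallel paths from left to right, the upper from $s_1$ to $t_2$ and the lower from $s_2$ to $t_1$. Join them by $2n$ vertical edges with distinct ends, directed alternately down and up.

All degrees are at most three, so edge-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths would be node-disjoint. Planarity rules this out.

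There are $n$ lower edges that lead from a downward edge to the next upward edge. If any one of them has capacity two, the two routes can cross there. So a bottleneck set for routing must contain all $n$ of them.

With coding, three vertical edges already exchange the symbols:

$$(X_1,X_2)\to(X_1,X_1+X_2)\to(X_2,X_1+X_2)\to(X_2,X_1).$$

Case 3 in the proof of Lemma 6 generalizes this computation.

### C. A lower bound

The following graph is from [15]; see also [16]. Divide the inputs into pairs, and do the same for the outputs. Connect each input pair to each output pair through its own inner node.

The transfer matrices are those whose $2\times2$ blocks all have rank at most one. Bypassing any inner node enlarges this set. Hence $h(k)\ge\lfloor k/2\rfloor^2$.

## V. Network Code from a Relaxed Solution

Suppose that bypassing any one of very many nodes produces a new transfer matrix. We will see that each new matrix arises from a generic code by changes at boundedly many places. These places can be arranged into long families, called tracks. We then show that the tracks can reproduce the effect of the changes without any bypass, which is a contradiction.

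In Sections V-A to V-C, $H$ is a flow graph with $|S|,|T|\le k$. Gains lie in an algebraically closed field $\Omega$ of infinite transcendence degree over its prime field. We fix an integer $d\ge0$ and put

$$\delta=d+k+k^4.$$

### A. Nearly generic assignments

The *deficiency* of a finite tuple over a subfield $K$ is its length minus its transcendence degree over $K$. If $K$ is not mentioned, it is the prime field. Passing to a subtuple cannot increase the deficiency.

An assignment of deficiency zero is *generic*. For a generic assignment and any node set $X$, it is standard [18] that

$$\dim\operatorname{span}\{f_x:x\in X\}=\kappa(S,X),\qquad \dim\operatorname{span}\{g_x:x\in X\}=\kappa(X,T).\tag{4}$$

Indeed, a separator gives the upper bound. Setting the gains to one on disjoint paths, and to zero elsewhere, shows that a minor of that size is a nonzero polynomial.

**Lemma 4.** Let $\alpha$ be an assignment and $J$ a set of arcs. There is an assignment $\alpha'$, equal to $\alpha$ outside $J$ and with $M(\alpha')=M(\alpha)$, such that all but at most $k^2$ of its gains on $J$ are algebraically independent over the gains outside $J$.

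*Proof:* Let $K$ be generated by the gains outside $J$ and the entries of $M(\alpha)$. The requirement on the transfer matrix defines a nonempty variety over $K$ in $\Omega^J$ by at most $k^2$ equations. Each component has dimension at least $|J|-k^2$. Take a generic point of a component. ∎

Call $x$ an *entry node* of a subspace $\mathcal F\subseteq\Omega^S$ if $f_x\in\mathcal F$ but $f_u\notin\mathcal F$ for some in-neighbor $u$. Call $x$ an *exit node* of $\mathcal G\subseteq\Omega^T$ if $g_x\in\mathcal G$ but $g_w\notin\mathcal G$ for some out-neighbor $w$.

**Lemma 5.** Let $\alpha$ have deficiency at most $d$.

1. Every subspace of $\Omega^S$ has at most $\delta$ entry nodes. Every subspace of $\Omega^T$ has at most $\delta$ exit nodes.
2. Let $U$ be a down-set. Let $(u_j,w_j)$ be pairs of nodes such that $u_j\in U$ and $w_j$ has no out-neighbor in $U$. Put $\mathcal L=\operatorname{span}\{f_{u_j}\otimes g_{w_j}\}$. The indices can be divided into at most $2^\delta$ classes so that $f_{u_i}\otimes g_{w_j}\in\mathcal L$ whenever $i$ and $j$ are in the same class.

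*Proof:* Let $U$ be any down-set and $K$ a subfield. Suppose that the gains of the arcs with head in $U$ have deficiency $\epsilon$ over $K$. For $x\in U$, let $V_x$ be the smallest subspace that contains $f_x$ and is spanned by vectors in $K^S$. We claim that

$$V_x=\sum_{u\to x}V_u\tag{5}$$

for all but at most $\epsilon$ nodes $x\in U\setminus S$.

The inclusion $\subseteq$ always holds. If it is strict, some linear form $\lambda$ over $K$ vanishes on $V_x$ but not on every $f_u$ with $u\to x$. Then

$$\sum_{u\to x}\lambda(f_u)\,\alpha_{ux}=0$$

is a nontrivial relation among the gains into $x$. Its coefficients lie in the field generated over $K$ by the gains into earlier nodes of a topological ordering of $U$. Each such $x$ therefore adds at least one to the deficiency. This proves the claim.

For 1), let $U$ contain all nodes, and let $K$ be generated by the entries of a basis of $\mathcal F$. Then $\epsilon\le d+k^2$, and (5) fails at every entry node. Reversing the arcs gives the statement on exit nodes.

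For 2), let $K$ be generated by the entries of a basis of $\mathcal L$ and the gains of all arcs with head outside $U$. Then $\epsilon\le d+k^4$, and each $g_{w_j}$ lies in $K^T$. By (5), every $V_x$ is a sum of spaces belonging to inputs and exceptional nodes. So there are at most $2^\delta$ different spaces $V_x$.

Classify $j$ by $V_{u_j}$. The subspace $\{f:f\otimes g_{w_j}\in\mathcal L\}$ is defined over $K$ and contains $f_{u_j}$. It therefore contains $V_{u_j}$, and hence $f_{u_i}$ for every $i$ in the class of $j$. ∎

### B. Corrections along one track

A *track* is a family of distinct inner nodes that is a chain or an antichain under $\preceq$. For an integer $r\ge1$, a track is *$r$-stable with spaces* $(\mathcal F,\mathcal G)$ if, on any $r$ of its nodes, the vectors $f_x$ span $\mathcal F$ and the vectors $g_x$ span $\mathcal G$.

**Lemma 6.** There is an elementary function $c=c(k,d)\ge2$ with the following property. Let $\alpha$ have deficiency at most $d$. Let $X$ be an $r$-stable track with spaces $(\mathcal F,\mathcal G)$ and at least $cr$ nodes. Let $J$ be the set of arcs $uw$ such that

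$$u\preceq X,\qquad X\preceq w,\qquad g_w\in\mathcal G.\tag{6}$$

For every $Z\in\mathcal F\otimes\mathcal G$, some assignment equal to $\alpha$ outside $J$ has transfer matrix $M(\alpha)+Z$.

*Proof:* We distinguish three cases.

**Case 1: $X$ is an antichain.** Apply Lemma 5 to $U=\{u:u\preceq X\}$ and the pairs $(x,x)$, $x\in X$. If $c\ge2^\delta$, some class has at least $r$ members. So the tensors $f_x\otimes g_x$ span $\mathcal F\otimes\mathcal G$.

A path meets $X$ at most once. Multiplying the gains into each $x$ by $1+z_x$ therefore adds $\sum_x z_xf_x\otimes g_x$ to the transfer matrix. Choose the $z_x$ to make this sum equal to $Z$.

**Preparation for chains.** Put $b_0=\delta2^{\delta+1}$. Let $n$, depending only on $k$ and $d$, be the number specified in Case 3. We take $c=\max\{2^\delta,(\delta+1)(n+1)\}$.

Choose $\delta+1$ consecutive pieces of the chain, each with $(n+1)r$ nodes. The *interval* of a piece consists of all nodes on paths from its first node to its last. These intervals are disjoint, so one of them contains no exit node of $\mathcal G$.

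Every node of that interval, and every out-neighbor of such a node, has its $g$-vector in $\mathcal G$. Thus every arc with an end in the interval belongs to $J$. We change only such arcs.

Write the chosen piece as $x_1\prec x_2\prec\cdots$, and put $Y=(x_r,x_{2r},\ldots,x_{nr})$. A *split* of a subsequence of $Y$ divides it into a nonempty initial part and a nonempty final part. The *width* of the subsequence is the largest value of $\kappa$ from the initial part to the final part of a split.

**Case 2: $Y$ has width greater than $b_0$.** Take more than $b_0$ disjoint paths across a split. Let $U$ be the set of nodes that reach the initial part. Each of these paths has exactly one arc $u_jw_j$ leaving $U$.

No path of $H$ uses two of these arcs. So changing their gains adds an arbitrary element of $\mathcal L=\operatorname{span}\{f_{u_j}\otimes g_{w_j}\}$ to the transfer matrix.

Some class from Lemma 5 contains more than $2\delta$ indices. Let $\mathcal F'$ and $\mathcal G'$ be the spans of its vectors $f_{u_j}$ and $g_{w_j}$. Then $\mathcal F'\otimes\mathcal G'\subseteq\mathcal L$.

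If a path of this class starts at $x_{ir}$, extend it backward by a path through $x_{(i-1)r+1},\ldots,x_{ir}$. The extensions are pairwise disjoint. So at most $2\delta$ extended paths contain an entry node of $\mathcal F'$.

On any other extended path, all nodes up to $u_j$ have their $f$-vectors in $\mathcal F'$. These include $r$ nodes of $X$, so $\mathcal F\subseteq\mathcal F'$. Extending forward gives $\mathcal G\subseteq\mathcal G'$ in the same way. Hence $Z\in\mathcal L$.

**Case 3: $Y$ has width at most $b_0$.** We find disjoint paths that act as registers, and use them to compute the correction.

Let $q\ge3$ be an odd number depending only on $k$ and $b_0$, to be fixed in Step 5. Put

$$\sigma=q^{2k+b_0^2+1}+3,\qquad n_0=2,\qquad n_b=\sigma n_{b-1}^2,\qquad n=n_{b_0}.$$

*Step 1: Separators and lanes.* Let $b$ be least such that $Y$ has a subsequence $Y'$ of length $n_b$ and width at most $b$. Then $1\le b\le b_0$, and every subsequence of $Y'$ of length $n_{b-1}$ has width exactly $b$.

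Divide $Y'$ into $n_{b-1}$ consecutive stretches, each consisting of $\sigma$ consecutive groups of $n_{b-1}$ nodes. The first nodes of the stretches form a subsequence of width $b$. So, for some stretch, there are $b$ disjoint paths that start in $Y'$ no later than its first node and end in $Y'$ after its last node. Call these paths *lanes*.

The $j$-th group of this stretch has a split crossed by $b$ disjoint paths. Let $K_j$ be a minimum separator for the split of $Y'$ at the same position. It has exactly $b$ nodes, one on each of those paths. So all its nodes lie between the first and last nodes of the group. We obtain three properties.

- Each lane meets each $K_j$ exactly once.
- If $i<j$, every node of $K_i$ strictly precedes every node of $K_j$.
- If $i<j<l$, every path from $K_i$ to $K_l$ meets $K_j$.

For the last property, extend the path backward to the first node of group $i$ and forward to the last node of group $l$. The extended path meets $K_j$, and the two extensions do not.

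*Step 2: A homogeneous run.* Put $R[i,l]=\{z:K_i\preceq z\preceq K_l\}$ and $R=R[1,\sigma]$. A path that leaves $R$ never returns. An arc is *external* if exactly one of its ends lies in $R$. A *rung* is a path from one lane to another with no interior node on a lane.

To each run of indices $[i,l]$, associate:

- the span $\mathcal F^{\rm ext}$ of the $f_u$ over external arcs $uz$ with $z\in R[i,l]$;
- the span $\mathcal G^{\rm ext}$ of the $g_w$ over external arcs $zw$ with $z\in R[i,l]$;
- the set $\Gamma$ of ordered pairs of lanes joined by a rung in $R[i,l]$.

The digraph $\Gamma$ is strongly connected, because every node of $K_i$ reaches every node of $K_l$. On passing to a subrun, the three objects can only shrink.

Start with $[2,\sigma-1]$ and divide it into $q$ subruns of equal length. If one subrun has different data, pass to it and repeat. This can happen at most $2k+b^2$ times. We reach a run $[i,l]$, with $1<i$, $l<\sigma$ and $l-i\ge q$, whose $q$ subruns all have the same data as the whole run. Fix this run and its data.

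Call the regions of its even-numbered subruns *slots*. The slots lie strictly after $K_i$ and strictly before $K_l$. Every node of a slot strictly precedes every node of a later slot.

*Step 3: Isolating the run.* Let $\Lambda$ be the union of all paths from $K_i$ to $K_l$ with no interior node in $K_i\cup K_l$. It contains the lanes between $K_i$ and $K_l$. It also contains every node that strictly follows all of $K_i$ and strictly precedes all of $K_l$. In particular, it contains all slots and at least $r$ nodes of $X$, namely those between two nodes of group $i+1$.

For $z\in\Lambda$, define $f_z^\circ$ and $g_z^\circ$ like $f_z$ and $g_z$, but count only paths that meet $\Lambda$ in $z$ alone. Put

$$\mathcal F^\circ=\mathcal F^{\rm ext}+\operatorname{span}\{f_z^\circ:z\in K_i\},\qquad \mathcal G^\circ=\mathcal G^{\rm ext}+\operatorname{span}\{g_z^\circ:z\in K_l\}.$$

We claim that $f_z^\circ\in\mathcal F^{\rm ext}$ for $z\in\Lambda\setminus K_i$. A path counted in $f_z^\circ$ enters $R$ by an external arc $uz'$. Its part from $z'$ to $z$ avoids $K_i$. By the definition of $\Lambda$, this part can be continued to $K_l$ while still avoiding $K_i$.

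Now prefix a path from $K_1$ to $z'$. The result must meet $K_i$, so $K_i\preceq z'$ and $z'\in R[i,l]$. Grouping the paths by the arc $uz'$ expresses $f_z^\circ$ as a combination of vectors $f_u\in\mathcal F^{\rm ext}$. This proves the claim. Symmetrically, $g_z^\circ\in\mathcal G^{\rm ext}$ for $z\in\Lambda\setminus K_l$.

Split each path at its first and last nodes in $\Lambda$. This shows that $f_z\in\mathcal F^\circ$ and $g_z\in\mathcal G^\circ$ for all $z\in\Lambda$. Hence $\mathcal F\subseteq\mathcal F^\circ$ and $\mathcal G\subseteq\mathcal G^\circ$. It also shows that

$$M(\alpha)-M^\circ\in\mathcal F^\circ\otimes\mathcal G^\circ,$$

where $M^\circ$ is the contribution of the paths that avoid $\Lambda$. It is therefore enough to attain $M^\circ+Z'$ for every $Z'\in\mathcal F^\circ\otimes\mathcal G^\circ$.

Keep the gains on arcs from outside $\Lambda$ into $K_i$, and on arcs from $K_l$ to outside $\Lambda$. Give gain one to the lane arcs between $K_i$ and $K_l$. Give gain zero to every other arc with an end in $\Lambda$.

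Lane $j$ is now a register. Its initial content is $\phi_j=f_z^\circ$, where $z$ is its node in $K_i$. A final content $\phi$ contributes $\phi\otimes\psi_j$ to the transfer matrix, where $\psi_j=g_{z'}^\circ$ and $z'$ is its node in $K_l$.

*Step 4: Available operations.* Each slot can perform any one of the following operations.

- (a) Scale a register, by changing the gain of a lane arc.
- (b) Add a multiple of register $j$ to register $j'$, for $(j,j')\in\Gamma$, by activating a rung.
- (c) Add a multiple of $f_u$ to some register. For this, activate an external arc $uz$ into the slot and a path in the slot from $z$ to the first lane that it meets.
- (d) Add a multiple of $\phi\otimes g_w$ to the transfer matrix, where $\phi$ is the content of some register. This is symmetric to (c).

A path of nonzero gain can leave $\Lambda$ only from $K_l$ or by an external arc. It can enter $\Lambda$ only at $K_i$ or by an external arc. So it cannot leave and return. The vectors $\phi_j$, $\psi_j$, $f_u$ and $g_w$ used above are therefore unaffected, and the operations take effect in the order of the slots.

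Since $\Gamma$ is strongly connected, commutators of operations (b) add a multiple of any register to any other, using at most $4^b$ slots. Together with (a), these additions generate every linear map on the registers, including singular maps.

In each slot, the vectors available in (c) span $\mathcal F^{\rm ext}$. From any $k$ slots we can thus select a basis greedily, using at most one vector per slot. By permuting the registers before and after each of these operations, we can add any vector of $\mathcal F^{\rm ext}$ to any register.

Likewise, we can *emit* $\phi\otimes\gamma$, that is, add it to the transfer matrix, for the content $\phi$ of any register and any $\gamma\in\mathcal G^{\rm ext}$.

*Step 5: The computation.* Write

$$Z'=\sum_{j=1}^b\phi_j\otimes\gamma_j+\sum_{j=1}^k\xi_j\otimes\eta_j+\sum_{j=1}^b\zeta_j\otimes\psi_j,$$

with $\gamma_j,\eta_j\in\mathcal G^{\rm ext}$, $\xi_j\in\mathcal F^{\rm ext}$ and $\zeta_j\in\mathcal F^\circ$. Produce the three sums in order.

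1. Emit each $\phi_j\otimes\gamma_j$.
2. For each $j\le k$, emit $-\phi_1\otimes\eta_j$, add $\xi_j$ to register 1, emit $(\phi_1+\xi_j)\otimes\eta_j$, and subtract $\xi_j$ again.
3. Apply a linear map to the registers and add vectors of $\mathcal F^{\rm ext}$, so that register $j$ holds $\zeta_j$.

The resulting transfer matrix is $M^\circ+Z'$. The computation uses at most $4^{b_0}$ times a fixed polynomial in $k$ and $b_0$ slots. Choose $q$ so that $(q-1)/2$ is at least this number. Since $n\le(2\sigma)^{2^{b_0}}$, the function $c$ is elementary. ∎

### C. Corrections along several tracks

A correction on one track may block signals that another track needs. The next lemma shows that a suitable order of corrections avoids this.

Let $X^t=(x_i^t)_{i\in I}$, $1\le t\le m$, be tracks with a common index set. They need not be disjoint. Write $X^t_{I'}$ for the restriction to $I'\subseteq I$. An ordered pair $(t,t')$, $t\ne t'$, is

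- *disconnected* if there is no path from $X^t$ to $X^{t'}$;
- *$r$-linked* if $\kappa(X^t_{I'},X^{t'}_{I'})>\delta$ for every $I'\subseteq I$ of size $r$.

The tracks form an *$r$-regular system* if each is $r$-stable and each ordered pair is disconnected or $r$-linked. Let $(\mathcal F_t,\mathcal G_t)$ be the spaces of $X^t$.

**Lemma 7.** Let the assignment have deficiency at most $d$, and let $(t,t')$ be $r$-linked. Suppose that the $g$-vectors of any $r$ nodes of $X^{t'}$ span $\mathcal G$. Then the span of the $g$-vectors of any $2r$ nodes of $X^t$ contains $\mathcal G$.

In particular, in an $r$-regular system with $|I|\ge2r$, every pair $(t,t')$ that is not disconnected satisfies

$$\mathcal F_t\subseteq\mathcal F_{t'},\qquad\mathcal G_{t'}\subseteq\mathcal G_t.\tag{7}$$

*Proof:* Let $W$ be the span of the $g$-vectors of $X^t$ at $2r$ given indices. Suppose that at $r$ of these indices the $g$-vector of $X^{t'}$ lies outside $W$. Then more than $\delta$ disjoint paths each contain an exit node of $W$, contrary to Lemma 5. So at least $r$ of these vectors lie in $W$, and $\mathcal G\subseteq W$.

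This gives the second inclusion in (7). Reversing the arcs gives the first. ∎

**Lemma 8.** Let $\alpha$ have deficiency at most $d-mk^2$. Suppose that at most $m$ tracks form an $r$-regular system with $|I|\ge4^mcr$. Then

$$M(\alpha)+\sum_t\mathcal F_t\otimes\mathcal G_t\subseteq\mathcal M_\Omega(H).$$

*Proof:* We use induction on $m$, with $d$ fixed. There is nothing to prove if there are no tracks. Let $Z_t\in\mathcal F_t\otimes\mathcal G_t$ be the required corrections.

Choose $t$ to maximize $\dim\mathcal F_t-\dim\mathcal G_t$. By (7), every track reachable from $X^t$ has the same spaces as $X^t$. Discard these other tracks and add their corrections to $Z_t$. Now $X^t$ reaches no other track.

Let $I_0$ index the first $cr$ nodes of $X^t$ in a topological ordering. Apply Lemma 6 to $X^t_{I_0}$ and $Z_t$, and then Lemma 4 with the same set $J$. We obtain $\alpha'$, equal to $\alpha$ outside $J$, with $M(\alpha')=M(\alpha)+Z_t$ and deficiency at most $d-(m-1)k^2$. Denote its vectors by $f'_x$ and $g'_x$.

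Expand each new gain as the old gain plus an increment, and group terms by their last increment. By (6), this gives

$$g'_x-g_x\in\mathcal G_t\quad\text{for every node }x.\tag{8}$$

Restrict all tracks to $I\setminus I_0$. No remaining node of $X^t$ reaches $X^t_{I_0}$, so none reaches the tail of an arc in $J$. The $g$-vectors of these nodes are unchanged.

Consider another track $X^{t'}$. It is not reachable from $X^t_{I_0}$, so its $f$-vectors are unchanged. If $(t',t)$ was disconnected, its $g$-vectors are unchanged too.

Otherwise $(t',t)$ is $r$-linked, and $\mathcal G_t\subseteq\mathcal G_{t'}$. Let $W$ be the span of the new $g$-vectors at any $2r$ remaining nodes of $X^{t'}$. Lemma 7, applied to $\alpha'$, gives $\mathcal G_t\subseteq W$. Equation (8) gives $W+\mathcal G_t=\mathcal G_{t'}$. Hence $W=\mathcal G_{t'}$.

So the tracks other than $X^t$ form a $2r$-regular system for $\alpha'$, with the same spaces as before. At least $(4^m-1)cr\ge4^{m-1}c\,(2r)$ indices remain. The induction hypothesis supplies the remaining corrections. ∎

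### D. Finding a regular system

For a set $A$ of inner nodes, form $H^A$ by splitting each node of $A$ in two. One copy keeps the incoming arcs and becomes an output. The other keeps the outgoing arcs and becomes an input.

Assignments on $H$ and $H^A$ are the same objects. If $M^A$ is the transfer matrix on $H^A$, then splitting paths at $A$ gives

$$M=M^A_{ST}+\sum_{j\ge0}M^A_{SA}\,(M^A_{AA})^j\,M^A_{AT},\tag{9}$$

where the sum is finite by acyclicity. When working in $H^A$, we use the parameters

$$k'=k+|A|,\qquad d=mk'^2,\qquad\delta=d+k'+k'^4,\qquad c=c(k',d).\tag{10}$$

**Lemma 9.** There is an elementary function $N(k,m)$ with the following property. Let $H$ have $|S|,|T|\le k$, and let $(x_i^1,\ldots,x_i^m)$ be a family of at least $N(k,m)$ tuples of inner nodes. Then there are a set $A$ of inner nodes, a set $I$ of indices and an integer $r\ge1$ such that, with the parameters (10):

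1. $|I|\ge4^mcr$ and $|I|>2|A|$;
2. each coordinate $(x_i^t)_{i\in I}$ is either a constant node of $A$ or a track of $H^A$;
3. these tracks form an $r$-regular system for every generic assignment, in every characteristic.

*Proof:* Among any $\nu$ nodes, listed with repetition, at least $\nu^{1/3}$ are all equal, or are distinct and form a chain or an antichain. This follows from the pigeonhole principle and Dilworth's theorem. Apply it to each coordinate in turn, and put the constant nodes into $A$.

A chain of $H$ lies on a path, which $A$ cuts into at most $|A|+1$ pieces. We can therefore ensure 2) by discarding at most $m|A|$ indices and keeping at least a fraction $(|A|+1)^{-m}$ of the rest. We do this now and after each enlargement of $A$.

Put $r=\lfloor|I|/(4^mc)\rfloor$, and let $S',T'$ be the inputs and outputs of $H^A$. Perform either of the following steps whenever possible, updating the parameters each time. All values of $\kappa$ refer to $H^A$.

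- (a) If restriction to some set $I'$ of $r$ indices lowers $\kappa(S',X^t)$ or $\kappa(X^t,T')$ for a track $X^t$, replace $I$ by $I'$.
- (b) If a pair $(t,t')$ is neither disconnected nor $r$-linked, choose $I'$ of size $r$ with $\kappa(X^t_{I'},X^{t'}_{I'})\le\delta$. Add a minimum separator, which consists of inner nodes, to $A$. Replace $I$ by $I'$.

Step (b) makes a pair disconnected, and that pair stays disconnected. So (b) occurs at most $m^2$ times. Each occurrence replaces $k'$ by at most a fixed polynomial in $m$ and $k'$. Hence $k'$ has an elementary bound in $k$ and $m$.

While $A$ is unchanged, (a) occurs at most $2mk'$ times. Thus both the number of steps and the factor lost from $|I|$ in each step have elementary bounds. A suitable elementary $N$ keeps $r\ge1$ and $|I|>2|A|$ throughout.

When neither step applies, every pair is disconnected or $r$-linked. By (4), every track is $r$-stable for every generic assignment. ∎

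### E. Proof of Theorem 2

Choose an inclusion-minimal set $B$ such that $\mathcal M_{\mathbb F}(H[B])=\mathcal M_{\mathbb F}(H)$ for all algebraically closed $\mathbb F$. Put $m=3k^2$ and $h(k)=N(k,m)$. Suppose, for a contradiction, that $|B|>h(k)$.

Replace $H$ by $H[B]$, and then subdivide every arc by a new node, its *midpoint*. Subdivision does not change the set of transfer matrices. We continue to call the graph $H$.

*Step 1: A nearly generic solution for each node of $B$.* Let $v\in B$. By minimality, bypassing $v$ allows a matrix $D_v$ that $H$ cannot attain, over some algebraically closed field. By the Nullstellensatz, this remains true over an algebraically closed extension $\Omega_v$ of infinite transcendence degree.

Thus $D_v$ is attained after adding to $H$ *bypass arcs* $xy$, where $x$ and $y$ are midpoints with $x\to v\to y$. No path uses two bypass arcs, so the transfer matrix is an affine function of their gains. We can therefore attain $D_v$ with at most $k^2$ of them.

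Apply Lemma 4 to this enlarged graph, with $J$ the set of arcs of $H$. We obtain an assignment $\beta_v$ attaining $D_v$ whose gains on $H$ are algebraically independent, apart from at most $k^2$ *exceptional* arcs. Replacing the exceptional gains by new independent transcendentals and deleting the bypass arcs gives a generic assignment $\alpha_v$ on $H$.

Let $Q_v$ consist of the ends of the bypass arcs and the midpoints incident with exceptional arcs. It is nonempty and has at most $m$ nodes. List it as an $m$-tuple, repeating nodes if necessary.

*Step 2: Choosing a node.* Apply Lemma 9 to the tuples $Q_v$, $v\in B$. Each node of $A$ is equal or adjacent to at most two nodes of $B$. Since $|I|>2|A|$, there is a $v\in I$ such that neither $v$ nor any neighbor of $v$ lies in $A$.

Fix this $v$, and work over $\Omega_v$. The tracks form an $r$-regular system in $H^A$ for $\alpha_v$. Below, all vectors $f_x$ and $g_x$ refer to $\alpha_v$ on $H^A$.

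Formula (9) also holds with the bypass arcs present. So it suffices to show that $M^A(\beta_v)\in\mathcal M_{\Omega_v}(H^A)$, since $H$ would then attain $D_v$.

If a midpoint lies in $A$, changing the gain of one of its arcs only scales a row or a column of $M^A$. The set $\mathcal M_{\Omega_v}(H^A)$ is closed under such scalings. It therefore suffices to treat the assignment $\beta$ obtained from $\beta_v$ by resetting these gains to their values in $\alpha_v$.

*Step 3: Removing the bypass.* Expand each gain of $\beta$ as its value in $\alpha_v$ plus an increment, where bypass arcs have value zero in $\alpha_v$. Group the terms of $M^A(\beta)-M^A(\alpha_v)$ by their first and last increments.

For a midpoint $x\notin A$ with $u\to x\to w$, the vector $f_u$ is a multiple of $f_x$, and $g_w$ is a multiple of $g_x$. Also, each bypass arc $xy$ satisfies $x\prec y$ in $H^A$, by way of $v$. It follows that

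$$M^A(\beta)-M^A(\alpha_v)\in\operatorname{span}\{f_x\otimes g_y:\ x,y\in Q_v\setminus A,\ x\preceq y\text{ in }H^A\}.$$

Consider one such pair, with $x$ on the track $X^t$ and $y$ on the track $X^{t'}$. Either $t=t'$, or $(t,t')$ is not disconnected. By (7), $f_x\otimes g_y\in\mathcal F_{t'}\otimes\mathcal G_{t'}$ in both cases. Hence

$$M^A(\beta)\in M^A(\alpha_v)+\sum_t\mathcal F_t\otimes\mathcal G_t.$$

Lemma 8, with the parameters (10), shows that $H^A$ attains this matrix. So $H$ attains $D_v$, a contradiction. ∎

## VI. Conclusion

For acyclic networks and algebraically closed fields, the compatibility conditions at a bounded set of edges determine every attainable transfer matrix. The bound depends only on the number of unit-rate sources and sinks. Scalar linear unsolvability in a given characteristic therefore always has a bounded certificate, consisting of these edges and the reachability relations among them and the terminals.

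The bound on $h(k)$ is far too large for computation, while the lower bound in Section IV is only quadratic. We leave open whether $h$ can be polynomial, and whether the theorem holds over a prescribed finite field or for networks with cycles.
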